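# Near-Shortest Paths from Linearly Many Edge Evaluations in Polylogarithmically Many Lazy Iterations on Undirected Graphs with Independent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lazy Shortest Path algorithm (LazySP) is complete and has bounded suboptimality. On an undirected $n$-vertex graph whose edges are independently valid with probability $p$, it is also known to need only $O(n/p)$ edge evaluations with a suitable selector. This count is optimal in the worst case, but the evaluations are made one after another.

We give a selector that attains the same count in polylogarithmically many iterations, for any fixed slack $\delta>0$ in the stopping test. The returned path is always certified, its suboptimality bound grows by a factor $1+\delta$, and the constant in $O(n/p)$ does not depend on $\delta$. The result holds for undirected graphs with independent weights that can be sampled, where each weight is at most its estimate with probability at least $p$. The selector evaluates edges both on and off the candidate path.

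## Introduction

In roadmap motion planning, learning the weight of an edge requires collision checks that cost far more than searching the graph. Dellin and Srinivasa (2016) introduced LazySP for such problems. Each iteration finds a shortest path under the weights known so far, using estimates for the rest, and an *edge selector* then chooses what to evaluate. Their main guarantee (their Theorems 1 and 2) is that LazySP terminates with a path within a factor $\epsilon$ of optimal if no estimate exceeds $\epsilon$ times the true weight. The proof bounds both evaluations and iterations by $|E|$.

Haghtalab et al. (2018) sharpened this for undirected multigraphs whose edges are independently valid with probability $p$. With the Forward selector, LazySP makes $O((n+\ln(1/\gamma))/p)$ evaluations with probability $1-\gamma$. They also gave graphs on which every algorithm needs $\Omega(n/p)$ evaluations.

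Their algorithm chooses each edge after seeing the previous result, so its iteration bound is also $O(n/p)$. Iterations matter because the evaluations within one iteration can run in parallel. Evaluating every edge takes a single iteration, but gives up laziness. We therefore ask:

> Can a selector keep the optimal number of evaluations and use only polylogarithmically many iterations?

We show that it can, for undirected graphs with independent weights that can be sampled, if a factor $1+\delta$ in path length is allowed. There are three contributions. First, we prove this for arbitrary edge estimates, with no dependence on their range (Theorem 1). Second, we obtain a smaller iteration bound for unit estimates, which covers the model of Haghtalab et al. (Theorem 2). Third, we show how a sampled weight function can divide a lazy search into many short, simultaneous searches that together certify a path.

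| Result | Path length | Evaluations | Iterations |
|---|---|---|---|
| Dellin and Srinivasa (2016) | $\epsilon d^*$ | $\lvert E\rvert$ | $\lvert E\rvert$ |
| Haghtalab et al. (2018) | $d^*$ | $O(n/p)$ | $O(n/p)$ |
| Theorem 1 | $(1+\delta)\epsilon d^*$ | $O(n/p)$ | $O(\delta^{-6}\log^{17}N)$ |
| Theorem 2 (unit estimates) | $(1+\delta)\epsilon d^*$ | $O(n/p)$ | $O(\delta^{-2}\log^{4}N)$ |

*Table 1: Upper bounds, with $d^*$ the optimal length and $N=|V|+|E|$. The last three rows assume undirected graphs and independent edges, and their cost bounds hold with high probability. The last two also need samples of the weights.*

## Lazy Search with Batched Evaluations

### Problem Definition

Let $G=(V,E)$ be a finite undirected multigraph without loops, and let $s\ne t$ be the query vertices. Put $n=|V|$ and $N=|V|+|E|$. Each edge has a known estimate $\ell(e)\in[0,\infty)$ and a hidden weight $w(e)\in[0,\infty]$, with $\ell\le\epsilon w$ for some $\epsilon\ge1$. We write $d_x$ for distance under a weight function $x$, and $d^*=d_w(s,t)$.

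The cost bounds use the *independent model*:

- The weights $w(e)$ are independent, and their laws may differ.
- $\Pr[w(e)\le\ell(e)]\ge p>0$ for every edge.
- The selector knows $p$ and can draw fresh samples from the law of each weight. Drawing a sample is not an evaluation.

In collision checking, $w(e)$ is either $\ell(e)$ or $\infty$, and $\epsilon=1$.

### The Algorithm

We use LazySP with a stopping test that allows a relative gap $\delta$.

**Algorithm 1: LazySP with slack $\delta$.** Start with $w_{\rm lazy}=\ell$ and repeat:

1. Let $L$ be the $s$–$t$ distance under $w_{\rm lazy}$. Let $U$ be the same distance using evaluated edges only.
2. If $L=\infty$, report that no finite path exists. Otherwise, if $U\le(1+\delta)L$, return an evaluated path attaining $U$.
3. Evaluate the edges chosen by the selector, setting $w_{\rm lazy}(e)=\max(w(e),\ell(e))$ for each.

An *iteration* is one execution of step 3.

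**Theorem 1.** *For every $\delta\in(0,1]$ there is a randomized selector with which Algorithm 1 has the following properties on every undirected multigraph.*

*(a) It always terminates. It returns a fully evaluated path of length at most $(1+\delta)\epsilon d^*$, or correctly reports $d^*=\infty$.*

*(b) In the independent model, for every $\gamma\in(0,1)$, it evaluates at most $C(n+\ln(1/\gamma))/p$ edges with probability at least $1-\gamma$. The constant $C$ is absolute.*

*(c) In the independent model, it takes $O(\delta^{-6}\log^{17}N)$ iterations with probability $1-O(1/N)$.*

*The selector uses a number of arithmetic operations and samples polynomial in $N$ and $1/\delta$.*

**Theorem 2.** *If $\ell(e)=1$ for every edge, Theorem 1 holds with $O(\delta^{-2}\log^4N)$ iterations in part (c).*

All proofs are in the appendix.

From now on we replace $w$ by $\max(w,\ell)$. This function lies between $w$ and $\epsilon w$, so it suffices to treat the case $w\ge\ell$ and $\epsilon=1$. Then $L\le d^*\le U$ at all times. An edge is *tight* if $w(e)=\ell(e)$, which has probability at least $p$.

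## The Slab Selector

The selector has three stages. The first finds the scale of $d^*$. The second gives every relevant unevaluated edge a short detour through evaluated edges. These detours limit the effect of any one weight, so a sample predicts long distances accurately. The third stage uses the predictions to start searches at all distances from $s$ at once.

The parameters are
$$S=4\lceil\log_2n\rceil,\qquad J=1+\lceil2\log_2n\rceil,\qquad \eta=\frac{\delta}{1000J},\qquad B=\frac{1024S^2\ln N}{\eta^2}.$$
Note that $B\ge8S/\eta$.

### Probing Lists

All evaluations go through one routine, PROBE, whose input is a collection of ordered lists of edges. The *leader* of a list is its first tight edge, if it has one. A list with a leader is a *hit*. The *prefix* of a list runs up to and including its leader, or is the whole list if there is no leader. A list is *settled* once its prefix has been evaluated.

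In each iteration, every unsettled list in turn claims its first $\lceil1/p\rceil$ edges that are neither evaluated nor claimed, or all such edges if there are fewer. The claimed edges are evaluated together. The call ends when all lists are settled.

**Lemma 1.** *In the independent model:*

*(a) A selector that evaluates only through PROBE, and never has more than $K$ hits, makes at most $4(K+\ln(1/\gamma))/p$ evaluations with probability at least $1-\gamma$.*

*(b) Given the history before a call, each list is still unsettled after $r$ iterations with probability at most $e^{-r}$.*

Suppose a list is sorted by $a_e+\ell(e)$, for known numbers $a_e$. Then the minimum of $a_e+w(e)$ is attained in its prefix, so PROBE finds that minimum.

**Fallback.** Dijkstra's algorithm can thus be run with one list per step, holding the edges that leave the set of finalized vertices. This takes at most $n$ calls and $n$ hits. Each step is also a correct Dijkstra step for the final $w_{\rm lazy}$, so the run ends with $L=U$.

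### Stage 1: Finding the Scale

We run Borůvka's algorithm. In each phase, every unfinished component probes its leaving edges in order of $\ell$ and learns a lightest one. A component with no finite leaving edge is finished. The others merge along their chosen edges, omitting any edge that closes a cycle.

The number of unfinished components at least halves in each phase. We obtain a minimum spanning forest of the finite edges using $O(\log n)$ calls and at most $2n$ hits.

If the forest does not join $s$ and $t$, then $L=\infty$ and the algorithm stops. Otherwise let $\beta$ be the largest weight on the forest path from $s$ to $t$. If $\beta=0$, then $U=0$ and the algorithm stops. In the remaining case, the minimax property of minimum spanning forests gives
$$0<\beta\le d^*\le U\le n\beta.$$
Set $\mu=\eta\beta/(nS)$.

### Stage 2: Building Detours

We build the greedy spanner of Althöfer et al. (1993) by repeated sampling and filtering, in the manner of Lattanzi et al. (2011).

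Divide the edges with $\ell\le n\beta$ into $M=1+\lceil\log_2(n^2S/\eta)\rceil$ classes. Class $0$ has $\ell\le\mu$, and class $i\ge1$ has $2^{i-1}\mu<\ell\le2^i\mu$. Let $T=M\lceil1+\log_2N\rceil$.

Maintain a set $R$ of tight evaluated edges, initially empty. An edge is *bad* if no path of at most $S/2$ edges of $R$ joins its endpoints. For each class in increasing order, repeat:

1. Probe $\lceil n/T\rceil$ independent, uniformly random orderings of the bad edges of the class.
2. If there are no leaders, move to the next class. Otherwise scan the leaders, adding each to $R$ if it is still bad.

Let $d_0$ denote distance through the edges evaluated by the end of this stage.

**Lemma 2.** *Stage 2 terminates. Afterwards, every unevaluated edge $e=\{u,v\}$ with $\ell(e)\le n\beta$ satisfies*
$$d_0(u,v)\le S\max(\ell(e),\mu).\tag{1}$$
*If $n\ge T$, then with probability at least $1-1/N$ the stage has at most $20n$ hits and $21T$ calls.*

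### Predicting Distances

Two weight functions $x,x'$ are *$r$-close* if, for all vertices $u,v$,
$$d_x(u,v)\le(1+\eta)\,d_{x'}(u,v)+\eta r,$$
and the same holds with $x$ and $x'$ exchanged.

**Lemma 3.** *Let $\tau>0$. Consider a law on weight functions under which some edges have fixed weights and the rest have independent random weights. Suppose every random edge $e$ has weight at least $\ell(e)$, has $\ell(e)\le\tau$, and has a detour of length at most $S\ell(e)$ through fixed edges. Then two weight functions with this law, however coupled, are $B\tau$-close with probability at least $1-8N^{-6}$.*

This is a form of the first-passage concentration bound of Talagrand (1995). Karntikoon et al. (2024) prove a similar bound and use it to replace short edges by samples. We borrow that idea.

### Bounded Searches

A bounded search is a bucketed form of Dijkstra's algorithm (Dial 1969) in which nearby vertices share one hit. Its input consists of:

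- a set $F$ of *live* edges, each with $\ell(e)\ge\sigma>0$;
- known weights $c$ on $E\setminus F$;
- a partition of $V$ into *clusters*, each of diameter at most $\eta\sigma$ in the graph $E\setminus F$ weighted by $c$;
- sources $u$ with offsets $a(u)\ge a_0$, and a cap $h>a_0$.

Each live edge gives two arcs, one in each direction. The search maintains a set of *accepted* arcs, initially empty. The label $g(v)$ is the least value of $a(u)$ plus the length of a walk from a source $u$ to $v$. The walk may use edges outside $F$ at weight $c$ and accepted arcs at weight $w$. The *key* of an arc $(u,v)$ of a live edge $e$ is $g(u)+\ell(e)$.

**Algorithm 2: SEARCH.** Put $\theta_k=\min(h,a_0+k\sigma)$. For $k=1,\dots,\lceil(h-a_0)/\sigma\rceil$:

1. Each cluster that has had no hit in this search lists the arcs that enter it from other clusters and have keys in $[\theta_{k-1},\theta_k)$. Each list is sorted by key.
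2. Probe the lists, accept the arcs in their prefixes, and recompute $g$.

A *completion* is a weight function that equals $c$ outside $F$, equals $w$ on the evaluated edges of $F$, and is at least $\ell$ on the rest of $F$. Write $\bar g=\min(g,h)$.

**Lemma 4.** *After SEARCH, every completion $y'$ satisfies the following.*

*(a) If $g(v)<\infty$, then some source $u$ has $a(u)+d_{y'}(u,v)\le g(v)$.*

*(b) For all $u,v$, we have $\bar g(v)\le\bar g(u)+(1+\eta)\,d_{y'}(u,v)$.*

### Searching All Slabs at Once

Keep $F$, $\sigma$, $c$ and the clusters as above. A *guide* is a known extension $x$ of $c$ to $F$. Let $\phi(v)=d_x(s,v)$, fix a shortest-path tree from $s$ for $x$, and choose a height $H\ge\sigma$.

**Algorithm 3: SLABS.** For each integer $i\ge0$, define search $i$ with $a_0=iH$, cap $h_i=(i+4)H$ and offsets $a=\phi$. The only source of search $0$ is $s$. For $i\ge1$, the sources are the vertices $u$ with
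$$\phi(\mathrm{parent}(u))<iH\le\phi(u)<h_i.$$
Run all searches that have a source in lockstep, combining their lists into one PROBE call per step. Each search keeps its own accepted arcs.

There are at most $4n+1$ searches, and they take $\lceil4H/\sigma\rceil$ calls together.

**Lemma 5.** *Let $y$ extend $c$ by the true weights on $F$. Suppose that $\phi(t)<\infty$, that $x$ and $y$ are $H$-close, and that every live edge has a detour outside $F$ of $c$-length at most $\eta H$. After SLABS, every completion $y'$ satisfies*
$$d_{y'}(s,t)\le(1+7\eta)\phi(t)+6\eta H,\qquad \phi(t)\le(1+13\eta)\,d_{y'}(s,t)+13\eta H.$$
*Moreover, each cluster submits nonempty lists in at most ten searches.*

Thus the live edges left unevaluated can be deleted, or given their estimates, with little effect on the $s$–$t$ distance.

### Stage 3: From Long Edges to Short Edges

Let $\hat D=d_0(s,t)$. Applying (1) along a shortest path gives $\hat D\le Sd^*+nS\mu\le2Sd^*$. Define
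$$\tau_j=\frac{\hat D}{2S}\,B^{-j}.$$
Then $\tau_0\le d^*\le n\beta$. Since $B^J\ge n^2S/\eta$, we also have $\tau_J\le\mu$.

An unevaluated edge with $\ell<\mu$ is *tiny*. Stage 3 never evaluates tiny edges. The stage has levels $j=0,\dots,J-1$. At the start of level $j$, the other unevaluated edges are classified as follows:

- An edge is *open* if $j=0$ or $\ell<\tau_j$. Otherwise it is *closed*.
- An open edge is *live* if $\ell\ge\tau_{j+2}$. Otherwise it is *fine*.
- A live edge is *closing* if $\ell\ge\tau_{j+1}$.

Closing edges are longer than fine edges by at least a factor $B$. This gap lets us decide about closing edges while using sampled weights for fine edges.

For $0\le j\le J$, define weight functions $w_j^-$ and $w_j^+$ at the start of level $j$, where $j=J$ means the end of the stage. Both equal $w$ on evaluated and open edges, and $\ell$ on tiny edges. On closed edges, $w_j^-=\ell$ and $w_j^+=\infty$.

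**Clusters.** Put $\rho_j=\eta\tau_{j+2}/2$. Choose nested sets $Z_0\subseteq Z_1\subseteq\cdots$, where $Z_j$ is a maximal set of vertices with pairwise $d_0$-distances greater than $\rho_j$. At level $j$, each vertex joins the cluster of a nearest center in $Z_j$. These clusters have $d_0$-diameter at most $\eta\tau_{j+2}$. A cluster is *active* if a live edge joins it to another cluster.

**Lemma 6.** *The number of active clusters, summed over all levels, is at most $9n$.*

**Algorithm 4: Level $j$.** Let $F$ be the set of live edges and $\sigma=\tau_{j+2}$. Draw a fresh sample $z(e)$ for each open edge. For each sign, let $c^\pm$ equal $z$ on fine edges and $w_j^\pm$ on edges that are not open. The selector knows both functions.

- If $j=0$, then $c^-=c^+$. Run one SEARCH from $s$ with offset $a_0=0$ and cap $2\hat D$.
- If $j\ge1$, run SLABS for both signs in lockstep, with $H=\tau_{j-1}$. The guide $x^\pm$ extends $c^\pm$ by $z$ on $F$.

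**The complete selector.** If $n<T$, use the fallback at once. Otherwise run the three stages, followed by the fallback if Algorithm 1 has not stopped.

There is also a *budget rule*. Before each call in the three stages, add the number of nonempty lists in that call to the number of hits so far. If the sum exceeds $250n$, switch to the fallback instead.

## Discussion

**Optimality of the evaluation count.** The lower bound of Haghtalab et al. uses a chain of $n-1$ large bundles of parallel edges. Any evaluated finite path needs a valid edge from every bundle, whatever the approximation factor. The order $n/p$ therefore remains worst-case optimal on multigraphs for every $\delta$.

**Leaving the candidate path is necessary.** Take $k$ internally disjoint $s$–$t$ paths of $\lceil2\log_2k\rceil$ unit edges, each edge valid with probability $1/2$. With probability at least $1-1/k$, every path is blocked. Certifying this requires an evaluation on each path. A selector confined to the current shortest path then needs $k=\Omega(n/\log n)$ iterations, even if it evaluates that whole path each time.

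**Other methods.** Mandalika et al. (2019) reduce the search effort between lazy evaluations. Mukherjee, Aine, and Likhachev (2022) evaluate edges asynchronously and in parallel, though their algorithm may evaluate every edge. Goemans and Vondrák (2006) and Vondrák (2007) study single batches of superlinear size that contain minimum spanning trees or approximate the distances of a random subgraph.

Karntikoon et al. (2024) is the closest in technique. They estimate the distance using polylogarithmically many evaluations when weights vary within a bounded ratio and the graph has bounded continuous doubling dimension. They find a path under a further assumption. Here the graph is an arbitrary undirected one, weights may be infinite, and the path is evaluated and certified.

Streaming algorithms compute $(1+\delta)$-approximate undirected shortest paths in polylogarithmically many passes (Becker et al. 2021). Assadi, Hoppenworth, and Sundaresan (2025) use $O(\delta^{-1}(\log n/\log\log n)^2)$ passes and $O(\delta^{-1}n\log^3n)$ space, and they also rely on a spanner for detours. Their pass count is smaller than our iteration count, and they need no distributional assumption. However, they sample superlinearly many edges in each pass, so a direct simulation does not give $O(n/p)$ evaluations.

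**Limitations.** The theorems do not cover exact shortest paths, directed graphs or correlated weights. Unlike Forward, the selector needs the weight distribution for its iteration bound. The constants and exponents are large, and we make no claim about practical running time.

## Appendix: Proofs

The selector's choices depend only on evaluated weights and its own randomness. Hence, in the independent model, the unevaluated weights remain independent with their original laws given the history. We use this throughout.

### Probing and Detours

**Proof of Lemma 1.** A *batch* is the set of edges claimed by one list in one iteration. It *succeeds* if it contains a tight edge. After the iteration, every edge of the list up to the end of its batch has been evaluated. So a successful batch settles its list, and there are at most $K$ successes.

Batches are disjoint. Reveal them in the order in which they were claimed. A batch of size $k$ has $pk\le2$, so it succeeds with conditional probability at least $1-e^{-pk}\ge0.4pk$. If $I$ indicates its success, then
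$$\mathbb E[e^{-I}\mid\text{past}]\le1-0.4(1-e^{-1})pk\le e^{-pk/4}.$$
Let $Q$ count the evaluations so far. Then $\exp(pQ/4-\sum I)$ is a supermartingale starting at $1$. Markov's inequality at the end of the run gives (a).

For (b), a list that claims fewer than $\lceil1/p\rceil$ edges is settled in that iteration. A full batch fails with conditional probability at most $e^{-1}$. ∎

**Proof of Lemma 2.** The graph $R$ has no cycle of length at most $S/2$. By the Moore bound, an $n$-vertex graph with no cycle of length at most $2q$ has at most $n^{1+1/q}+n$ edges. Taking $q=\lceil\log_2n\rceil$ gives $|R|\le3n$. Every call either adds an edge to $R$ or ends a class, so the stage terminates.

When class $i$ ends, all its bad edges have been evaluated. An unevaluated edge $e$ of that class therefore has a detour of at most $S/2$ edges of $R$. Each has weight at most $2^i\mu\le2\max(\ell(e),\mu)$. This proves (1).

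For the cost, fix $w$ and put $k=\lceil n/T\rceil$. In a call with leaders, the $k$ leaders are independent and uniform on the set $Y$ of tight edges of the class that are bad when the call starts. Say that the call is *halving* if fewer than $|Y|/2$ of these edges remain bad after its scan. There are at most $T$ halving calls in all.

A leader is *useful* if it is added to $R$, or if fewer than half the edges of $Y$ are still bad when its turn comes. Given all earlier leaders, each leader is useful with probability at least $1/2$. There are at most $3n+kT\le5n$ useful leaders. By Hoeffding's inequality, the probability of reaching $20n$ leaders is at most
$$\Pr[\mathrm{Bin}(20n,1/2)\le5n]\le e^{-5n/2}\le1/N,$$
where we used $n\ge T\ge\log_2N$. Otherwise there are at most $20n/k+M\le21T$ calls. ∎

### Concentration

We use Talagrand's convex distance inequality (1995, Theorem 4.1.1). For a set $A$ in a product probability space, let
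$$d_{\rm T}(Y,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{X\in A}\ \sum_{e:X_e\ne Y_e}\alpha_e.$$
Then $\Pr[A]\cdot\Pr[d_{\rm T}(Y,A)\ge\lambda]\le e^{-\lambda^2/4}$ for all $\lambda\ge0$.

**Proof of Lemma 3.** Truncate each random weight at $S\ell(e)$. Because of the detours, no distance changes. Fix two vertices and let $f$ be their distance. Either $f$ is always infinite, in which case there is nothing to prove, or it is always finite.

Let $a>a'\ge0$ and $A=\{f\ge a\}$. Suppose $f(Y)\le a'$, and take a shortest simple path $P$ for $Y$. Put $\alpha_e=S\ell(e)$ on the random edges of $P$ and $\alpha_e=0$ elsewhere. Then $\|\alpha\|_2^2\le S^2\tau a$. For every $X\in A$, comparing the two lengths of $P$ gives
$$a-a'\le\sum_{e:X_e\ne Y_e}\alpha_e.$$
Talagrand's inequality now yields
$$\Pr[f\ge a]\,\Pr[f\le a']\le\exp\left(-\frac{(a-a')^2}{4S^2\tau a}\right).\tag{2}$$

Let $m$ be a median of $f$, let $r=B\tau$, and let $\Delta=\eta(m+r)/4$. Apply (2) with $(a,a')=(m+\Delta,m)$. If $m\ge\Delta$, apply it also with $(m,m-\Delta)$. In both cases $a\le2(m+r)$, so the exponent has magnitude at least $\eta^2B/(128S^2)=8\ln N$. Thus
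$$\Pr[|f-m|\ge\Delta]\le4N^{-8}.$$

If two values $f,f'$ are both within $\Delta$ of $m$, then $m+r\le2(f'+r)$. It follows that $f\le f'+2\Delta\le(1+\eta)f'+\eta r$, and symmetrically. A union bound over both weight functions and all vertex pairs completes the proof. ∎

### Bounded Searches and Slabs

**Proof of Lemma 4.** Accepted arcs have been evaluated. A walk defining a label therefore has the same length in every completion, which proves (a).

Consider a walk that uses an arc newly accepted in step $k$. Its value, including the offset, is at least the key of the first such arc, and hence at least $\theta_{k-1}$. Since the thresholds increase, $\min(g,\theta_{k-1})$ does not change from the start of step $k$ onward.

If an arc $(u,v)$ has key below $\theta_k$, either at the start of step $k$ or at the end of the search, then at that time $g(u)<\theta_k-\sigma\le\theta_{k-1}$. Its key is therefore the same at both times. So the lists are exactly those that the final keys would define.

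We prove (b) for one edge $e$, traversed from $u$ to $v$, and then sum along a path. The case $e\notin F$ follows from the definition of $g$. For $e\in F$, let $\kappa=g(u)+\ell(e)$ be the final key. There are four cases.

- If $\kappa\ge h$, then $\bar g(v)\le h\le\bar g(u)+\ell(e)$.
- If $u$ and $v$ share a cluster, then $g(v)\le g(u)+\eta\sigma$.
- If the arc was accepted, then $g(v)\le g(u)+w(e)=g(u)+y'(e)$.
- Otherwise the cluster of $v$ had a leader $(u',v')$ with key at most $\kappa$, either in an earlier step or earlier in the same list. That arc is tight and accepted, so $g(v)\le g(v')+\eta\sigma\le\kappa+\eta\sigma$.

Since $\sigma\le\ell(e)\le y'(e)$, every case gives $\bar g(v)\le\bar g(u)+(1+\eta)y'(e)$. ∎

**Proof of Lemma 5.** Let $g_i$ be the final labels of search $i$. Note that $y$ is a completion. We first compare the labels with $\phi$.

Suppose $g_i(v)<h_i$. Lemma 4(a) gives a source $u$ with $d_y(u,v)\le g_i(v)-\phi(u)<4H$. By closeness,
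$$|\phi(v)-\phi(u)|\le d_x(u,v)\le d_y(u,v)+5\eta H.$$
Since $\phi(u)\ge iH$, we conclude that
$$g_i(v)<h_i\ \Longrightarrow\ \phi(v)\le g_i(v)+5\eta H\ \text{ and }\ |\phi(v)-iH|\le(4+5\eta)H.\tag{3}$$

Suppose instead that $iH\le\phi(v)<(i+2)H$. The tree path to $v$ contains a source $u$ of search $i$, and $d_x(u,v)=\phi(v)-\phi(u)<2H$. Closeness gives $d_y(u,v)\le\phi(v)-\phi(u)+3\eta H$. By Lemma 4(b), $\bar g_i(v)\le\phi(v)+6\eta H<h_i$. Hence
$$iH\le\phi(v)<(i+2)H\ \Longrightarrow\ g_i(v)\le\phi(v)+6\eta H.\tag{4}$$

*The first inequality.* We show by induction on $\lfloor\phi(v)/H\rfloor$ that
$$d_{y'}(s,v)\le(1+7\eta)\phi(v)+6\eta H.$$
If $\phi(v)<2H$, this follows from (4) and Lemma 4(a) for search $0$.

Otherwise let $i=\lfloor\phi(v)/H\rfloor-1\ge1$. The same two facts give a source $u$ of search $i$ with
$$d_{y'}(u,v)\le\phi(v)-\phi(u)+6\eta H.$$
Its parent $u^-$ has $\phi(u^-)<iH\le\phi(v)-H$. If the tree edge from $u^-$ to $u$ lies outside $F$, its $y'$-weight is $\phi(u)-\phi(u^-)$. If it is live, it has a detour of length at most $\eta H$. In both cases,
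$$d_{y'}(u^-,v)\le\phi(v)-\phi(u^-)+7\eta H\le(1+7\eta)\bigl(\phi(v)-\phi(u^-)\bigr).$$
The induction hypothesis for $u^-$ completes the step.

*The second inequality.* We may assume $d_{y'}(s,t)<\infty$. Cut a shortest $s$–$t$ path for $y'$ into pieces. Each piece consists of the longest remaining initial subpath of length at most $H$, followed by one more edge unless $t$ has been reached. Every piece but the last is longer than $H$, so there are at most $d_{y'}(s,t)/H+1$ pieces.

Consider the pieces in order. Let the initial subpath of a piece run from $u$ to $v$ and have length $\lambda\le H$. Put $i=\lfloor\phi(u)/H\rfloor$. By (4) and Lemma 4(b),
$$\bar g_i(v)\le\phi(u)+\lambda+7\eta H<h_i.$$
Then (3) gives $\phi(v)\le\phi(u)+\lambda+12\eta H$. Across the extra edge $e$, the value of $\phi$ rises by at most $y'(e)$ if $e\notin F$, and by at most $\eta H$ if $e\in F$. Over each piece, $\phi$ therefore rises by at most the length of the piece plus $13\eta H$. Summing proves the inequality.

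*Participation.* Fix a vertex $v_0$ of a cluster. Suppose the cluster lists an arc $(u,v)$ in search $i$. Then $g_i(u)<h_i$, and $d_x(u,v_0)\le\eta H+\eta\sigma\le2\eta H$. By (3),
$$|\phi(v_0)-iH|\le(4+7\eta)H<5H.$$
At most ten integers $i$ satisfy this. ∎

### Counting Clusters

**Proof of Lemma 6.** Levels $0$, $1$ and $2$ contribute at most $3n$. Let $j\ge3$. By (1), the center of an active cluster has another center of $Z_j$ within $d_0$-distance $2\rho_j+S\tau_j\le2S\tau_j$. Choose one as its *partner*.

We have $\rho_{j-3}=\eta B\tau_j/2\ge4S\tau_j$, so distinct points of $Z_{j-3}$ are more than $4S\tau_j$ apart. Active centers in $Z_{j-3}$ therefore have distinct partners, all in $Z_j\setminus Z_{j-3}$. The other active centers lie in $Z_j\setminus Z_{j-3}$ themselves. So level $j$ has at most $2|Z_j\setminus Z_{j-3}|$ active clusters.

The sets $Z_j$ are nested, so each vertex belongs to at most three of these differences. Levels $j\ge3$ contribute at most $6n$. ∎

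### The Main Theorems

**Proof of Theorem 1.** Each stage is finite, and the fallback ends with $L=U$, so Algorithm 1 stops. Part (a) follows from $L\le d^*\le U$.

The budget rule allows at most $250n$ hits before the fallback, which adds at most $n$. Part (b) follows from Lemma 1(a). The polynomial bound on computation follows from the description of the selector.

It remains to prove (c). We first bound the number of PROBE calls. If $n<T$, there are fewer than $T$. If Stage 1 solves the problem, there are $O(\log n)$. Assume neither case occurs, and consider the run that completes all three stages, ignoring the budget rule and the stopping test. We show that, with probability $1-O(1/N)$, this run stays within budget and ends with $U\le(1+\delta)L$. The actual run is then an initial part of it.

*Good events.* Fix a level $j$ and a sign, and omit the sign from the notation. Let $y$ extend $c$ by the true weights on $F$. Consider two events.

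- **(G1)** If $j\ge1$, the guide $x$ and the function $y$ are $\tau_{j-1}$-close.
- **(G2)** After the closing edges are deleted, $y$ and $w_j$ are $\tau_{j+1}$-close.

Given the history before the level, $x$ and $y$ have the same law. They are fixed outside the open edges and have independent weights on the open edges. For $j\ge1$, open edges satisfy $\mu\le\ell<\tau_j\le n\beta$, so (1) supplies the detours needed in Lemma 3. Taking $\tau=\tau_j$ shows that (G1) fails with probability at most $8N^{-6}$.

For (G2), condition also on the true weights of the live edges. Then $y$ and $w_j$ have the same law, and only the fine edges are random. Their detours use evaluated edges, which are not deleted. Lemma 3 with $\tau=\tau_{j+2}$ gives the same failure bound.

With probability $1-O(1/N)$, these events hold for every level and sign, and the cost bound of Lemma 2 holds. Assume this from now on.

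*Restoring the closing edges.* Give each closing edge any weight of at least $\tau_{j+1}$, using the same weight in $y$ and $w_j$. We claim that the resulting functions are $\tau_{j+1}$-close, simultaneously for all such choices.

Take a shortest path for either function. If it has $k$ closing edges, apply (G2) to the $k+1$ remaining subpaths. The additive error is $(k+1)\eta\tau_{j+1}$. Of this, $k\eta\tau_{j+1}$ is at most $\eta$ times the total weight of the closing edges on the path. The claim follows.

*One level.* Let $D_j=d_{w_j}(s,t)$. All $s$–$t$ distances considered here are at most $\hat D$, because evaluated edges keep their true weights.

The function $w_{j+1}$ comes from $w_j$ by resetting the closing edges that remain unevaluated, to $\ell$ or $\infty$ according to the sign. Let $y'$ come from $y$ by the same reset. Then $y'$ is a completion. By the claim, $w_j$ is $\tau_{j+1}$-close to $y$, and $w_{j+1}$ is $\tau_{j+1}$-close to $y'$.

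Let $j\ge1$. Live edges have detours of length at most $S\tau_j\le\eta\tau_{j-1}$, so (G1) lets us apply Lemma 5. In the sequence
$$D_j,\quad d_y(s,t),\quad \phi(t),\quad d_{y'}(s,t),\quad D_{j+1},\tag{5}$$
each of two neighboring terms is therefore at most $1+13\eta$ times the other, plus $13\eta\tau_{j-1}$.

At level $0$, write $y'_-$ and $y'_+$ for the two completions. Lemma 4(b) gives $\bar g(t)\le(1+\eta)d_{y'_-}(s,t)<2\hat D$, so $g(t)=\bar g(t)$. With Lemma 4(a) and the claim, this yields
$$\begin{aligned}
D_1^+&\le(1+\eta)\,d_{y'_+}(s,t)+\eta\tau_1,\\
d_{y'_+}(s,t)&\le(1+\eta)\,d_{y'_-}(s,t),\\
d_{y'_-}(s,t)&\le(1+\eta)\,D_1^-+\eta\tau_1.
\end{aligned}\tag{6}$$

*The certificate.* Use (5) to pass from $D_J^+$ to $D_1^+$, then (6) to reach $D_1^-$, and then (5) to reach $D_J^-$. This chain has at most $8J$ inequalities. Since $\sum_j\tau_j\le2\tau_0$, their additive terms total at most $210\eta\tau_0$. Also $(1+13\eta)^{8J}\le e^{0.104\delta}\le1+\delta/9$. Therefore
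$$D_J^+\le(1+\delta/9)\,(D_J^-+210\eta\tau_0).$$

Since $\tau_J\le\mu$, no open edge remains, and $D_J^-=L$. A shortest simple path for $w_J^+$ uses only evaluated and tiny edges. Replacing its tiny edges by the detours in (1) gives
$$U\le D_J^++nS\mu=D_J^++\eta\beta.$$
Both $\beta$ and $\tau_0$ are at most $d^*\le U<\infty$. Hence
$$U\le(1+\delta/9)L+235\eta U\le(1+\delta/9)L+\delta U/4,$$
which implies $U\le(1+\delta)L$.

*The budget.* Only active clusters submit nonempty lists, and each has at most one hit per search. By Lemma 5, a cluster takes part in at most $20$ searches per level, counting both signs. Lemma 6 then bounds the hits of Stage 3 by $180n$. The three stages have at most $202n$ hits together, and no call has more than $20n$ nonempty lists. The budget rule is never triggered.

*The iterations.* Stages 1 and 2 make $O(T)$ calls, level $0$ makes $\lceil4SB^2\rceil$, and each later level makes $\lceil4B^3\rceil$. We have $T=O(\log N\log(N/\delta))$ and $B=O(\delta^{-2}\log^5N)$. The total is $O(\delta^{-6}\log^{16}N)$ calls.

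In the actual run, at most $|E|$ calls evaluate anything, and each has at most $250n$ nonempty lists. By Lemma 1(b) and a union bound, all calls finish within $\lceil3\ln N\rceil$ iterations each, except with probability $O(1/N)$. This proves (c). ∎

**Proof of Theorem 2.** Set $\eta=\delta/1000$ and define $B$ from it as before. In Stage 2 use $\mu=1$ and a single class, so $M=1$. Every unevaluated edge then has an evaluated detour of length at most $S$.

Replace Stage 3 by one run of SLABS. Let $F$ contain all unevaluated edges, and let $c=w$ on the other edges. Use singleton clusters, $\sigma=1$, $H=B$, and a guide sampled afresh on $F$. Keep the fallback and the budget rule, so parts (a) and (b) follow as before.

By Lemma 3 with $\tau=1$, the guide and $w$ are $H$-close with probability $1-O(1/N)$. Since $S\le\eta H$, Lemma 5 applies. The values $L$ and $U$ are the $s$–$t$ distances of two completions.

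If $d^*\ge H$, Lemma 5 gives
$$U\le(1+21\eta)L+20\eta H\le(1+21\eta)L+20\eta U.$$
If $d^*<H$, Lemma 4(b) for search $0$ gives $\bar g_0(t)\le(1+\eta)L<4H$. Lemma 4(a) then gives $U\le g_0(t)\le(1+\eta)L$. In both cases $U\le(1+\delta)L$.

This run of SLABS has at most $10n$ hits and at most $10n$ nonempty lists per call. On the event of Lemma 2, the budget rule is therefore not triggered. There are $O(T+B)=O(\delta^{-2}\log^3N)$ calls. As above, all of them take $O(\log N)$ iterations each, except with probability $O(1/N)$. ∎
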